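\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\Dd}{\mathcal{D}_\infty(\delta)}
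\newcommand{\Asy}{\textsc{[Asy($\gamma$,$H$)]}}
\newcommand{\Shrink}{\textsc{[Shrink($\delta$)]}}
\newcommand{\Tail}{\textsc{[Tail]}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{A Short Proof of the Delay Formula for High-Dimensional Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Malinas, Song, Robinson and Hero
for the delay of the window-limited CuSum procedure when the dimension and
the window length grow proportionally. The proof rests on one observation:
if a single normalized increment of the CuSum statistic converges in mean
to a constant, then that constant determines the delay, however the
increments depend on one another. Both bounds on the delay follow at once,
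with no Wald identity and no overshoot estimate. From random matrix theory
we import only the two facts needed to state the formula. The theorem as
originally printed has misprints and omits a tail condition on the
shrinkage functions, without which it is false. We supply the condition
and prove that it is necessary, so that no valid case is lost.
\end{abstract}

\section{Introduction}
Consider a stream of independent vectors $\bx_1,\bx_2,\ldots\in\RR^p$
whose law changes at an unknown time $\nu\in\{0,1,\ldots,\infty\}$:
\[
\bx_t\sim
\begin{cases}
\mathcal N(\mathbf 0,\bI), & t\le\nu,\\
\mathcal N(\bmu,\bSigma), & t>\nu.
\end{cases}
\]
Quickest change detection (QCD) asks for an alarm that comes soon after
$\nu$ and seldom before it. When $\bmu$ and $\bSigma$ are unknown, the
window-limited CuSum (WLCuSum) procedure \cite{xie} estimates them from
the last $n$ samples and inserts the estimates into Page's recursion
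\cite{page}.

Malinas, Song, Robinson and Hero \cite[Theorem IV.4]{msrh} give the delay
of this procedure when $p/n\to\gamma$ and the covariance is estimated by
eigenvalue shrinkage. At threshold $b$, the delay is asymptotic to
$b/(p[D_\infty-\Dd])$. Here $D_\infty$ is the Kullback-Leibler (KL)
divergence per coordinate between the post-change and pre-change laws, and
$\Dd$ is the same quantity for the true and estimated post-change laws.
The theorem appears in \cite{msrh} without proof, and we know of no
published proof.

The closest available argument is that of Xie, Moustakides and Xie
\cite{xie}. They bound the delay from above by a Wald identity for
$n$-dependent sums and an overshoot estimate, which requires second moments
of the increments. Related upper bounds appear in
\cite{liang,hvk,hpk,lee}. To obtain the theorem along these lines, one must
control those moments as $p$ grows and find a separate lower bound, since
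Lorden's information bound \cite{lorden} gives only $b/(pD_\infty)$. One
must then evaluate the drift by the eigenvector theorem of Ledoit and
P\'ech\'e \cite{lp}, as Ledoit and Wolf do for Stein-type losses
\cite{lw18,lw22}.

Our argument is shorter because in high dimension each increment is already
close to a constant, relative to its size. No averaging over time is needed.
We compare the CuSum path with a straight line by the triangle inequality,
and convert the resulting probability estimate into an expectation by
restarting the procedure (Lemma~\ref{lem:delay}). This one step gives both
bounds, for the plug-in and the known-parameter procedures alike. The
restart device is classical; see Lai \cite{lai}. The false-alarm bound and
the identification of the worst change point are due to \cite{xie}, and the
eigenvector limit is due to \cite{lp}. We prove all three below, so that
none of the work is left to a citation.

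The printed theorem cannot be proved verbatim. Its assumptions say nothing
about the shrinkage functions away from the limiting spectrum, and
Section~\ref{sec:sharp} gives a counterexample. We add a tail condition and
show that the conclusions of the theorem imply it. The remaining
corrections are listed in Remark~\ref{rem:print}.

\section{Non-Bayesian Quickest Change Detection}\label{sec:qcd}
Write $\PP_\nu$ and $\E_\nu$ for probability and expectation when the change
point is $\nu$. Following \cite{lorden}, the worst average detection delay
and the average run length of a stopping time $\tau$ are
\begin{align*}
\WADD(\tau)&=\sup_{\nu\ge0}\esssup
 \E_\nu[(\tau-\nu)^+\mid\bx_1,\ldots,\bx_\nu],\\
\ARL(\tau)&=\E_\infty[\tau].
\end{align*}
Let $f_0$ be the standard normal density on $\RR^p$. Fix a window length
$w\ge0$ and a threshold $b>0$. For $t>w$, let $g_t$ be a positive probability
density computed from $\bx_{t-w},\ldots,\bx_{t-1}$ by a measurable rule that
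does not depend on $t$. Put $Y_w=0$ and
\begin{equation}\label{eq:cusum}
\begin{gathered}
\ell_t=\log\frac{g_t(\bx_t)}{f_0(\bx_t)},\qquad
Y_t=(Y_{t-1}+\ell_t)^+,\\
\tau=\inf\{t>w:Y_t\ge b\}.
\end{gathered}
\end{equation}
The ordinary CuSum is the case in which $w=0$ and $g_t$ is the true
post-change density. The WLCuSum is the case in which $w=n$ and $g_t$ is the
normal density with estimated parameters.

\begin{lemma}\label{lem:basic}
Every procedure of the form \eqref{eq:cusum} satisfies $\ARL(\tau)\ge e^b$
and $\WADD(\tau)=\E_0[\tau]$. Moreover, for every integer $m\ge1$,
\begin{equation}\label{eq:sandwich}
m\,\PP_0(\tau>m)\le\E_0[\tau]\le\frac{m}{\PP_0(\tau\le m)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the Shiryaev-Roberts statistic $Z_w=0$,
$Z_t=(1+Z_{t-1})e^{\ell_t}$. Since $g_t$ integrates to one, $Z_t-(t-w)$ is a
$\PP_\infty$-martingale. By induction $e^{Y_t}\le\max\{1,Z_t\}$, so
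$Z_\tau\ge e^b$ when $\tau<\infty$. Optional stopping gives, for $m>w$,
\[
\E_\infty[\tau]\ge\E_\infty[Z_{\tau\wedge m}]\ge e^b\,\PP_\infty(\tau\le m).
\]
If $\tau$ is almost surely finite, let $m\to\infty$. Otherwise
$\ARL(\tau)=\infty$.

Let $\tau^{(m)}$ be the number of samples that the same procedure uses on
the stream $\bx_{m+1},\bx_{m+2},\ldots$. Its statistic starts from zero at
time $m+w$, and from then on it has the same increments as $Y$. Since
$Y_{m+w}\ge0$ and the recursion is monotone,
\[
\tau\le m+\tau^{(m)}.
\]
If $\nu\le m$, then under $\PP_\nu$ the variable $\tau^{(m)}$ is independent
of $\bx_1,\ldots,\bx_m$ and has the $\PP_0$-law of $\tau$. Taking $m=\nu$
gives $\WADD(\tau)\le\E_0[\tau]$, and $\nu=0$ attains this bound. Taking
$\nu=0$ gives $\PP_0(\tau>jm)\le\PP_0(\tau>m)^j$ by induction on $j$.
Summing over $j\ge0$ yields the upper bound in \eqref{eq:sandwich}. The lower
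bound is Markov's inequality.
\end{proof}

\section{Large-Threshold Asymptotic QCD}
Now let $p$, $w$, $b$, the post-change law and the rule $g_t$ all depend on
an index $n\to\infty$. Under $\PP_0$ the increments $\ell_t$ are identically
distributed, and this is all that the next proof uses about their joint law.
We set $1/0=\infty$.

\begin{lemma}\label{lem:delay}
Suppose that $(w+1)p=o(b)$ and that $\E_0|p^{-1}\ell_{w+1}-\alpha|\to0$ for
some $\alpha\in\RR$. Then
\[
p\,b^{-1}\WADD(\tau)\to1/\alpha^+.
\]
\end{lemma}

\begin{proof}
Fix $c>0$, and put $k=\lfloor cb/p\rfloor$ and $m=w+k$, so that $pm/b\to c$.
If every increment were equal to $p\alpha$, then $Y_{w+j}$ would equal
$jp\alpha^+$. Since $x\mapsto x^+$ is $1$-Lipschitz,
\[
\max_{j\le k}|Y_{w+j}-jp\alpha^+|\le\sum_{j=1}^k|\ell_{w+j}-p\alpha|.
\]
The right side has mean at most $cb\,\E_0|p^{-1}\ell_{w+1}-\alpha|=o(b)$.
Hence $b^{-1}\max_{j\le k}Y_{w+j}\to c\alpha^+$ in probability.

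If $c\alpha^+<1$, it follows that $\PP_0(\tau>m)\to1$, and
\eqref{eq:sandwich} gives $\liminf p\,b^{-1}\E_0[\tau]\ge c$. If
$c\alpha^+>1$, then $\PP_0(\tau\le m)\to1$, and \eqref{eq:sandwich} gives
$\limsup p\,b^{-1}\E_0[\tau]\le c$. Let $c\to1/\alpha^+$ and use
$\WADD(\tau)=\E_0[\tau]$.
\end{proof}

When $w=n$ and $p$ is proportional to $n$, the condition $(w+1)p=o(b)$ is
exactly the condition $n=o(\sqrt b)$ of \cite{msrh}.

\section{High-Dimensional Asymptotic QCD}
The $n$-th problem has window length $n$, dimension $p=p_n$, threshold $b_n$,
and post-change density $f_n$ with parameters $\bmu_n,\bSigma_n$. Let
$\tau_{c,n}$ and $\hat\tau_{c,n}$ be its CuSum and WLCuSum stopping times.
The loss due to estimation is
\[
\mathcal L_n=p\,b_n^{-1}[\WADD(\hat\tau_{c,n})-\WADD(\tau_{c,n})].
\]

\subsection{Framework and Main Theorem}
The first two assumptions below are those of \cite{msrh}, except that we do
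not need $\supp H$ to be a finite union of intervals.

\smallskip\noindent\Asy\quad
We have $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. The empirical spectral
distribution of $\bSigma_n$ converges weakly to $H$. For some $B\ge1$ and all
large $n$, the eigenvalues of $\bSigma_n$ lie in $[B^{-1},B]$. Finally,
$p^{-1}D(f_n\Vert f_0)\to D_\infty\in(0,\infty)$.
\smallskip

Let $\bW_n$ be a window of $n$ independent samples from $f_n$. Denote its
sample mean by $\hat\bmu_n$ and its centered sample covariance, with divisor
$n$, by $\bS_n=\sum_{i=1}^p\lambda_i\bu_i\bu_i^\top$, where the $\bu_i$ are
orthonormal. Let $F_n$ be the empirical distribution of the $\lambda_i$. For
a finite measure $\rho$ on $[0,\infty)$, write
$m_\rho(z)=\int(x-z)^{-1}\rho(\dd x)$. The following two facts, which
\cite{msrh} also uses to state its theorem, hold under \Asy.
\begin{itemize}
\item Almost surely, $F_n$ converges weakly to a nonrandom, compactly
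supported probability measure $G$ \cite{mp,silverstein}.
\item For $x>0$ the limit
$\check m_G(x)=\lim_{\eta\downarrow0}m_G(x+\mathrm i\eta)$ exists, and $G$
has density $G'=\pi^{-1}\Imag\check m_G$ on $(0,\infty)$ \cite{sc}.
\end{itemize}

\smallskip\noindent\Shrink\quad
The covariance estimate is $\hat\bSigma_n=\sum_id_i\bu_i\bu_i^\top$ with
$d_i=\delta_n(\lambda_i)$, where $\delta_n:[0,\infty)\to(0,\infty)$ may depend
measurably on the window. Almost surely, $\delta_n$ converges uniformly on a
compact neighborhood $J$ of $\supp G$ in $[0,\infty)$ to a nonrandom,
continuously differentiable $\delta:[0,\infty)\to(0,\infty)$.
\smallskip

Let $\hat f_n$ be the density of $\mathcal N(\hat\bmu_n,\hat\bSigma_n)$, and put
\[
K_n=\frac{D(f_n\Vert\hat f_n)}{p},\qquad
r_n=\frac1p\sum_{i:\lambda_i\notin J}\Big(\frac1{d_i}+|\log d_i|\Big).
\]
The condition missing from \cite{msrh} is that stray eigenvalues and rare
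windows contribute negligibly.

\smallskip\noindent\Tail\quad
Almost surely $r_n\to0$, and the sequence $(K_n)$ is uniformly integrable
from some index on.
\smallskip

This condition is automatic if, for example, all the $\delta_n$ take values
in one compact subinterval of $(0,\infty)$; see Remark~\ref{rem:suff}. Define
\[
\theta(x)=\frac{x}{|1-\gamma-\gamma x\check m_G(x)|^2},\qquad x>0.
\]
When $\gamma>1$, the measure $G$ has an atom at zero, and we also set
\[
\theta(0)=\Big[\gamma(\gamma-1)\int_{(0,\infty)}x^{-1}G(\dd x)\Big]^{-1}.
\]
The normalized high-dimensional KL divergence of \cite{msrh} is then
\begin{multline}\label{eq:D}
\Dd=\frac12\Big[\int\Big(\frac{\theta(x)}{\delta(x)}+\log\delta(x)\Big)G(\dd x)\\
-\int\log y\,H(\dd y)-1\Big].
\end{multline}

\begin{theorem}[{\cite[Theorem IV.4]{msrh}}, corrected]\label{thm:main}
For arbitrary estimators and every $n\ge1$,
\begin{enumerate}
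\item $\ARL(\hat\tau_{c,n})\ge e^{b_n}$;
\item $\WADD(\hat\tau_{c,n})=\E_0[\hat\tau_{c,n}]$.
\end{enumerate}
If the mean is estimated by the sample mean and \Asy, \Shrink\ and \Tail\
hold, then also
\begin{enumerate}\setcounter{enumi}{2}
\item $K_n\to\Dd$ almost surely;
\item for every threshold sequence with $n=o(\sqrt{b_n})$,
\[
\mathcal L_n\to\frac{\Dd}{D_\infty[D_\infty-\Dd]}
\]
if $\Dd<D_\infty$, and $\mathcal L_n\to\infty$ otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:print}
Apart from \Tail, the statement differs from the printed one in four ways.

(i) The printed version of \eqref{eq:D} has $\log\delta$ inside the
denominator, lacks the factor $x$ before $\check m_G$, and gives no separate
weight at zero. The correct weight is identified in Lemma~\ref{lem:overlap}
and agrees with \cite{lp}.

(ii) In part 3, $\hat\bSigma_n$ is the shrinkage estimate. The same symbol
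denotes the sample covariance in \cite{msrh}, but the limit could not then
depend on $\delta$.

(iii) The case $\Dd\ge D_\infty$, which occurs for large constant $\delta$, is
not distinguished in \cite{msrh}. The printed limit is then undefined or
corresponds to a negative delay.

(iv) The supremum defining $\WADD$ includes $\nu=0$, as in \cite{xie},
whereas \cite{msrh} starts at $\nu=1$. Given $\bx_1$, the measures $\PP_0$
and $\PP_1$ agree, and the two laws of $\bx_1$ are equivalent. The term
$\nu=1$ is therefore at least $\E_0[\tau]-1$, and part 4 holds under either
convention. Part 2 needs $\nu=0$: for constant estimators, omitting it lowers
$\WADD$ by exactly one.
\end{remark}

\subsection{Proof of the Main Theorem}
Parts 1 and 2 are contained in Lemma~\ref{lem:basic}. The other two parts
need a limit for the numbers $a_i=\bu_i^\top\bSigma_n\bu_i\in[B^{-1},B]$ and a
variance bound. Let $\rho_n$ be the measure that places mass $a_i/p$ at each
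$\lambda_i$.

The first lemma is the Gaussian case of \cite[Theorem 1.4]{lp}. We use the
leave-one-out identity of that paper, but on the negative real axis, where
every denominator is at least one. Benaych-Georges \cite{bg} derives the same
transform identity, in probability, from Stein's formula.

\begin{lemma}\label{lem:overlap}
Under \Asy, almost surely $\rho_n$ converges weakly to $\theta(x)G(\dd x)$.
\end{lemma}

\begin{proof}
An orthogonal transformation of the $n$ samples gives
$\bS_n=\sum_{j<n}\by_j\by_j^\top$ with independent
$\by_j\sim\mathcal N(\mathbf 0,\bSigma_n/n)$. Fix $s>0$ and put
\begin{gather*}
\bR=(\bS_n+s\bI)^{-1},\qquad
\bR_j=(\bS_n-\by_j\by_j^\top+s\bI)^{-1},\\
q_j=\by_j^\top\bR_j\by_j,\qquad
T_n=\tfrac1n\tr(\bSigma_n\bR)=\tfrac pn m_{\rho_n}(-s).
\end{gather*}
The Sherman-Morrison formula gives $\by_j^\top\bR\by_j=1-(1+q_j)^{-1}$. These
terms sum to $\tr(\bS_n\bR)=p-s\tr\bR$. Hence, almost surely,
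\[
\frac1n\sum_{j<n}\frac1{1+q_j}=\frac{n-1-p+s\tr\bR}{n}\to\omega(-s),
\]
where $\omega(z)=1-\gamma-\gamma zm_G(z)$.

Given $\bR_j$, the variable $q_j$ is a sum of $p$ independent $\chi_1^2$
variables with weights at most $B/(ns)$, so its fourth central moment is
$O(n^{-2})$. Its conditional mean $n^{-1}\tr(\bSigma_n\bR_j)$ is within
$B/(ns)$ of $T_n$, because $\bR_j-\bR$ has rank at most one and norm at most
$1/s$. Thus $n^{-1}\sum_j|q_j-T_n|$ has fourth moment $O(n^{-2})$, and it
tends to zero almost surely by Borel-Cantelli. Since $(1+x)^{-1}$ is
$1$-Lipschitz for $x\ge0$, we obtain $(1+T_n)^{-1}\to\omega(-s)$ almost surely.

Fix an outcome for which this holds for all rational $s>0$ and $F_n\to G$.
Since $B^{-1}F_n\le\rho_n\le BF_n$, the sequence $(\rho_n)$ is tight, and every
subsequential limit has the form $\rho=\vartheta G$ with
$B^{-1}\le\vartheta\le B$. By the identity theorem,
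\begin{equation}\label{eq:transform}
\omega(z)\,[1+\gamma m_\rho(z)]=1,\qquad z\notin[0,\infty).
\end{equation}
It remains to show that $\vartheta=\theta$ $G$-almost everywhere.

Taking imaginary parts of $1+\gamma m_\rho=1/\omega$ gives
\[
\Imag m_\rho(z)=\frac{\Imag(zm_G(z))}{|\omega(z)|^2}.
\]
Let $z=x+\mathrm i\eta$ with $x>0$ and $\eta\downarrow0$. The left side is $\pi$
times the Poisson integral of $\rho$, so it tends to $\pi\vartheta(x)G'(x)$ for
Lebesgue-almost every $x$. Wherever $G'(x)>0$, the right side tends to
$\pi\theta(x)G'(x)$. This settles the claim on $(0,\infty)$.

As $s\downarrow0$, we have $\omega(-s)\to1-\gamma+\gamma G(\{0\})$. By
\eqref{eq:transform}, this limit is nonnegative, and it is zero if $G$, and
hence $\rho$, has an atom at zero. So $G(\{0\})=(1-1/\gamma)^+$. For
$\gamma>1$, equation \eqref{eq:transform} at $z=-s$ becomes
\[
\gamma\int_{(0,\infty)}\frac{G(\dd x)}{x+s}\cdot[s+\gamma s\,m_\rho(-s)]=1.
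\]
The bracket tends to $\gamma\rho(\{0\})=(\gamma-1)\vartheta(0)$, so
$\vartheta(0)=\theta(0)$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $f$ and $g$ be the densities of $\mathcal N(\bmu,\bSigma)$ and
$\mathcal N(\bmu+\be,\bA^{-1})$. Put $D=D(f\Vert g)$ and
$\kappa=\max\{1,\lambda_{\max}(\bSigma\bA)\}$. Then, for $\bx\sim f$,
\[
\Var\Big(\log\frac{f(\bx)}{g(\bx)}\Big)\le2\kappa D,\qquad\kappa\le2+4D.
\]
\end{lemma}

\begin{proof}
Write $\bx=\bmu+\bSigma^{1/2}\bz$ with $\bz$ standard normal, and let
$\bM=\bSigma^{1/2}\bA\bSigma^{1/2}$ have eigenvalues $\sigma_i$. Up to an
additive constant, the log-ratio is
$\frac12\bz^\top(\bM-\bI)\bz-\be^\top\bA\bSigma^{1/2}\bz$. Its variance is
\[
\tfrac12\sum_i(\sigma_i-1)^2+\be^\top\bA\bSigma\bA\be,
\]
and its mean $D$ satisfies
\begin{equation}\label{eq:KL}
2D=\sum_i(\sigma_i-1-\log\sigma_i)+\be^\top\bA\be.
\end{equation}
Compare the two expressions term by term, using
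$\bA\bSigma\bA\preceq\kappa\bA$ and
\[
\sigma-1-\log\sigma=\int_1^\sigma\frac{u-1}{u}\,\dd u
\ge\frac{(\sigma-1)^2}{2\max\{1,\sigma\}}.
\]
The bound on $\kappa$ follows from \eqref{eq:KL} and $\log\sigma\le\sigma/2$.
\end{proof}

\begin{proof}[Proof of part 3]
Put $\be_n=\hat\bmu_n-\bmu_n$. By \eqref{eq:KL},
\begin{multline}\label{eq:K}
2K_n=\frac1p\sum_i\Big(\frac{a_i}{d_i}+\log d_i\Big)\\
-\frac1p\log|\bSigma_n|-1+\frac1p\be_n^\top\hat\bSigma_n^{-1}\be_n.
\end{multline}
All limits in this proof hold almost surely. By \Shrink, the terms with
$\lambda_i\in J$ contribute
\[
\int_J\frac1\delta\,\dd\rho_n+\int_J\log\delta\,\dd F_n+o(1).
\]
Both integrands, extended by zero outside $J$, are bounded and are continuous
near $\supp G$. By Lemma~\ref{lem:overlap}, the contribution therefore tends
to $\int(\theta/\delta+\log\delta)\,\dd G$. Also
$p^{-1}\log|\bSigma_n|\to\int\log y\,H(\dd y)$. So far we have not used \Tail,
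and we have shown that
\begin{equation}\label{eq:split}
2K_n=2\Dd+\Delta_n+o(1),
\end{equation}
where
\[
\Delta_n=\frac1p\sum_{i:\lambda_i\notin J}\Big(\frac{a_i}{d_i}+\log d_i\Big)
+\frac1p\be_n^\top\hat\bSigma_n^{-1}\be_n.
\]
Now use $r_n\to0$. The first term of $\Delta_n$ is at most $Br_n$ in absolute
value. For the second, $\delta_n$ is eventually bounded away from zero on
$J$, so
\begin{equation}\label{eq:norm}
p^{-1}\Vert\hat\bSigma_n^{-1}\Vert\le r_n+O(p^{-1})\to0.
\end{equation}
Moreover, $\Vert\be_n\Vert^2$ is at most $B/n$ times a $\chi_p^2$ variable, so it
stays bounded by Borel-Cantelli. Hence $\Delta_n\to0$.
\end{proof}

\begin{proof}[Proof of part 4]
Let $\bx\sim f_n$ be independent of $\bW_n$. Under $\PP_0$, the increments of
$\tau_{c,n}$ and $\hat\tau_{c,n}$, divided by $p$, are distributed as $X_n$ and
$X_n-\hat X_n$, where
\[
X_n=\frac1p\log\frac{f_n(\bx)}{f_0(\bx)},\qquad
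\hat X_n=\frac1p\log\frac{f_n(\bx)}{\hat f_n(\bx)}.
\]
Lemma~\ref{lem:var} with $g=f_0$ has $\kappa\le B$ and gives
$\Var X_n=O(1/p)$. Thus $X_n\to D_\infty$ in mean.

Next apply Lemma~\ref{lem:var} conditionally on $\bW_n$, with $g=\hat f_n$ and
the corresponding constant $\kappa_n$:
\[
\E\big[|\hat X_n-K_n|\bigm|\bW_n\big]\le\sqrt{2K_n\kappa_n/p}\le1+4K_n.
\]
The middle term tends to zero almost surely, by part 3 and \eqref{eq:norm}.
By \Tail, it is uniformly integrable, as is $K_n$. Hence $\hat X_n-K_n\to0$
and $K_n\to\Dd$ in mean.

Lemma~\ref{lem:delay}, applied with $w=0$ and with $w=n$, now gives
\begin{align}
p\,b_n^{-1}\WADD(\tau_{c,n})&\to1/D_\infty,\label{eq:oracle}\\
p\,b_n^{-1}\WADD(\hat\tau_{c,n})&\to1/[D_\infty-\Dd]^+.\label{eq:plugin}
\end{align}
Subtracting the first limit from the second completes the proof.
\end{proof}

\subsection{Necessity of the Tail Condition}\label{sec:sharp}
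The proof is complete without this subsection. Its purpose is to show that
\Tail\ excludes no sequence of estimators for which the conclusions stated in
\cite{msrh} are true.

\begin{proposition}\label{prop:nec}
Assume \Asy\ and \Shrink, use the sample mean, and let $\Dd<D_\infty$. If
parts 3 and 4 of Theorem~\ref{thm:main} hold, then \Tail\ holds.
\end{proposition}

\begin{proof}
There is a constant $C$, depending only on $B$, such that
$a/d+\log d\ge(1/d+|\log d|)/(2B)-C$ for all $a\ge B^{-1}$ and $d>0$. Hence
$\Delta_n\ge r_n/(2B)-CF_n(J^c)$. Almost surely, $F_n(J^c)\to0$, and
$\Delta_n\to0$ by part 3 and \eqref{eq:split}. So $r_n\to0$.

Now fix $n$ and work under $\PP_0$. The WLCuSum increments have an integrable
positive part, since $\E[\hat f_n(\bx)/f_n(\bx)]=1$. Their mean is
\[
I_n=D(f_n\Vert f_0)-p\,\E K_n\in[-\infty,\infty).
\]
Given $\beta>I_n^+$, truncate the increments from below and add a nonnegative
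constant so that their mean becomes $\beta$. The new increments dominate the
old ones, and they are i.i.d.\ along each residue class modulo $n+1$. By the
strong law, their partial sums satisfy $U_t/t\to\beta$, and so
$Y_t\le\max_{s\le t}(U_t-U_s)=\beta t+o(t)$. Thus $\limsup_tY_t/t\le I_n^+$
almost surely. As the threshold $b$ tends to infinity, Fatou's lemma gives
$\liminf b^{-1}\E_0[\hat\tau_{c,n}]\ge1/I_n^+$.

We can therefore choose $b_n\ge n^3$ so large that
\[
p\,b_n^{-1}\WADD(\hat\tau_{c,n})\ge(I_n^+/p+1/n)^{-1}.
\]
The limit \eqref{eq:oracle} does not use \Tail, so part 4 implies
\eqref{eq:plugin} for these thresholds. It follows that
$\liminf I_n^+/p\ge D_\infty-\Dd>0$, that is, $\limsup\E K_n\le\Dd$. Since
$K_n\ge0$ and $K_n\to\Dd$ almost surely, Scheff\'e's lemma gives convergence
in mean, and hence uniform integrability.
\end{proof}

The assumptions of \cite{msrh} do not imply \Tail. Take $\bSigma_n=\bI$,
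$\bmu_n=(1,\ldots,1)^\top$ and $\delta\equiv1$. Then $D_\infty=1/2$, and
$\Dd=0$ because $\rho_n=F_n$. Choose $L>\max\supp G$, and for $n\ge2$ put
$\varepsilon_n=\PP(\max_i\lambda_i>L)>0$ and
\[
\delta_n(x)=
\begin{cases}
1, & x\le L,\\
\exp(p^2/\varepsilon_n), & x>L.
\end{cases}
\]
All the printed assumptions hold, with $J=[0,L]$. However, \eqref{eq:KL} gives
$\E K_n\ge(p^2-1)/(2p)\to\infty$. By Proposition~\ref{prop:nec}, the
conclusions of the theorem fail in this example.

\begin{remark}\label{rem:suff}
Under \Asy, a simple sufficient condition for \Tail\ is that
\[
V_n=\frac1p\sum_i\Big(\frac1{d_i}+|\log d_i|\Big)^2
\]
satisfy $\limsup V_n<\infty$ almost surely and $\limsup\E V_n<\infty$. Indeed,
$r_n^2\le F_n(J^c)V_n$ by Cauchy-Schwarz. Also, \eqref{eq:K} bounds $K_n$ by a
constant times $(1+\Vert\be_n\Vert^2)(1+V_n^{1/2})$, which is bounded in
$L^{3/2}$ by H\"older's inequality.

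In particular, any estimator satisfying \Shrink\ will satisfy \Tail\ once its
eigenvalues are clipped to a fixed compact subinterval of $(0,\infty)$
containing $\delta(J)$. Such clipping leaves $\Dd$ unchanged. For $\gamma<1$,
the unclipped sample covariance also satisfies the condition, because $V_n$ is
at most a constant times $p^{-1}\tr(\bS_n^{-2}+\bS_n^2)$. The standard bounds
on extreme Wishart eigenvalues \cite{ds} and inverse Wishart moments
\cite{rosen} then apply. We do not verify \Tail\ for the unclipped
Ledoit-Wolf estimator treated in \cite[Section IV-B]{msrh}.
\end{remark}

\section{Conclusion}
The high-dimensional delay formula of \cite{msrh} follows from the convergence
in mean of one normalized log-likelihood ratio. A pathwise comparison and a
restart turn that convergence into matching bounds on the delay, and a
resolvent identity evaluates the limit. The formula holds for all admissible
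thresholds under one further condition on the shrinkage functions, and that
condition cannot be weakened.

\end{document}
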